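\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dep}{dep}

\title{Nearly Tight Treewidth Bounds for the Preconditioned Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does the Lasso need for sparse linear regression with correlated Gaussian covariates, if it is given the best possible preconditioner? Kelner, Koehler, Meka and Rohatgi related this question to the treewidth $t$ of the dependency graph of the $n$ covariates. They showed that $O(kt\log^3 n)$ samples suffice for $k$-sparse signals, and that every graph supports a design on which $\Omega(t^{1/20})$ samples are necessary for $O(\log n)$-sparse signals.

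We determine the correct exponent. Every graph of treewidth $t$ supports a Gaussian design of polynomial condition number on which every preconditioner needs $t/\polylog t$ samples, already for $3$-sparse signals. More generally, for every graph and every $k\ge3$, the worst-case sample complexity equals, up to polylogarithmic factors, the largest value of $\sum_i(\tw(G_i)+1)$ over $k$ disjoint subgraphs $G_i$. For graphs excluding a fixed minor, the lower bound loses only a constant factor.

A reduction to a single grid minor cannot give more than $\sqrt t$. We prove instead that a graph of treewidth $t$ contains every graph of size $t/\polylog t$ as a minor, provided that paths may cross inside a five-vertex planar gadget. Gaussian graphical models implement this gadget exactly.
\end{abstract}

\section{Introduction}

In \emph{sparse linear regression with correlated random design}, we observe a matrix $X\in\RR^{m\times n}$ with independent rows drawn from $N(0,\Sigma)$, together with responses that depend linearly on an unknown $k$-sparse vector $w^*$. We consider the noiseless model
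\[
Y=Xw^*,
\]
with $\Sigma$ positive definite. Exhaustive search finds $w^*$ from $O(k)$ samples, whatever $\Sigma$ is. The standard guarantees for the Lasso, by contrast, require $\Sigma$ to be well conditioned on nearly sparse vectors.

\subsection{Preconditioned Lasso}

Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} asked how much of this gap disappears when the $\ell_1$ penalty is adapted to $\Sigma$.

\begin{definition}[\cite{KKMR21}]
For $S\in\RR^{n\times s}$, the \emph{$S$-preconditioned basis pursuit} minimizes $\|S^Tw\|_1$ subject to $Xw=Y$. It \emph{recovers} $w^*$ if $w^*$ is its unique minimizer.
\end{definition}

The number of columns $s$ is unrestricted. As in the lower bounds of \cite{KKMR21}, $S$ may depend on $\Sigma$ in any way, but not on the samples. The preconditioned Lasso minimizes $\|Y-Xw\|_2^2+\gamma\|S^Tw\|_1$. If $w^*$ is its unique minimizer for some $\gamma>0$, then basis pursuit recovers $w^*$, so our lower bounds cover both programs.

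A symmetric matrix $\Theta$ is \emph{supported on} a graph $G$ if $\Theta_{uv}=0$ whenever $u,v$ are distinct and nonadjacent. For $\Theta=\Sigma^{-1}$, this says that the covariates satisfy the Markov property with respect to $G$.

\subsection{A motivating example: the grid}

Suppose that the covariates form a Markov field on the $g\times g$ grid. By \cite{KKMR21}, a suitable preconditioner succeeds with $O(kg\log^3g)$ samples, and there are fields for which all preconditioners need $\Omega(\sqrt g)$ samples at logarithmic sparsity. Neither bound is the truth for general $k$. Our results show that for $3\le k\le g^2$, the worst-case sample complexity is between $\Omega(g\sqrt k)$ and $O(g\sqrt k\log^2g)$.

Understanding the grid does not settle the problem for other graphs. The complete graph on $t+1$ vertices has treewidth $t$, but no grid minor of side greater than $\sqrt{t+1}$.

\subsection{Preconditioning and Dependency Graphs}

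Let $m^*(G,k)$ be the least $m$ with the following property: for every positive definite $\Theta$ supported on $G$, some preconditioner recovers each $k$-sparse signal with probability at least $1/2$ from $m$ samples with covariance $\Theta^{-1}$. For a graph with $n$ vertices and treewidth $t$, the main results of \cite{KKMR21} give
\[
m^*(G,k)=O(kt\log^3n),\qquad\text{and}\qquad m^*(G,k)=\Omega(t^{1/20})\ \text{ for some }k=O(\log n).
\]

\begin{question}\label{q:main}
What is $m^*(G,k)$? In particular, must it be nearly linear in the treewidth for every graph?
\end{question}

\subsection{Main Results}

Throughout, $c$ and $C$ in theorem statements are positive absolute constants, and $G$ has $n\ge2$ vertices.

\paragraph{A nearly linear lower bound on every graph.}

\begin{theorem}\label{thm:main}
Let $G$ have treewidth $t$, and put $m_0=ct/\log^C(t+2)$. There is a positive definite $\Theta$ supported on $G$, with condition number at most $n^C$, such that the following holds. For every $s$ and $S\in\RR^{n\times s}$ there is a $3$-sparse $w^*$ that $S$-preconditioned basis pursuit recovers with probability at most $2e^{-m_0}$ from any number $m\le m_0$ of samples with covariance $\Theta^{-1}$.
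\end{theorem}

Compared with \cite{KKMR21}, the exponent of $t$ rises from $1/20$ to the optimal value $1$, the sparsity falls from $O(\log n)$ to $3$, and the bound on the success probability falls from $t^{-1/400}$ to $2e^{-m_0}$. The exponent $C$ produced by our proof is large, and we have not tried to reduce it.

\paragraph{The sample complexity at every sparsity.}
Define
\[
\tau_k(G)=\max\sum_i\bigl(\tw(G[V_i])+1\bigr),
\]
where the maximum is over families of at most $k$ disjoint nonempty vertex sets $V_i$. Then $t+1\le\tau_k(G)\le k(t+1)$. For the $g\times g$ grid and $k\le g^2$, tiling and the planar separator theorem give $\tau_k=\Theta(g\sqrt k)$.

\begin{theorem}\label{thm:profile}
Let $G$ have treewidth $t$, and let $k\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every positive definite $\Theta$ supported on $G$ there is an invertible $S$ that recovers all $k$-sparse signals simultaneously, with probability at least $1-2e^{-cm}$, whenever $m\ge C\tau_k(G)\log^2n$.
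\item The conclusion of Theorem~\ref{thm:main} holds with a $k$-sparse $w^*$ and $m_0=c\,\tau_k(G)/\log^C(t+2)$.
\item If $G$ excludes a fixed graph $H$ as a minor, then (b) holds with $m_0=c_H\tau_k(G)$, where $c_H>0$ depends only on $H$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from (b) with $k=3$. Parts (a) and (b) answer Question~\ref{q:main} up to polylogarithmic factors:
\[
\frac{c\,\tau_k(G)}{\log^C(t+2)}\ \le\ m^*(G,k)\ \le\ C\tau_k(G)\log^2n\qquad(k\ge3).
\]
Part (a) is a short refinement of the construction in \cite{KKMR21}. The main work is in (b).

\paragraph{Simulating sparse Gaussian models.}
The lower bound rests on a statement about graphical models that does not involve the Lasso.

\begin{theorem}\label{thm:universal}
Let $G$ have treewidth $t$, and let $0<\epsilon\le1$. Let $\Gamma$ be any positive definite matrix with condition number $\kappa$ and at most $ct/\log^C(t+2)$ nonzero entries. There is a positive definite $\Theta$ supported on $G$, with condition number at most $(n\kappa/\epsilon)^C$, such that a principal submatrix $\Sigma'$ of $\Theta^{-1}$, suitably indexed, satisfies
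\[
\Gamma^{-1}\preceq\Sigma'\preceq(1+\epsilon)\Gamma^{-1}.
\]
\end{theorem}

\section{Overview of Techniques}

\subsection{Hard designs from linear circuits}

Take a linear circuit of fan-in two that embeds $\ell_2^r$ into $\ell_1$ with small distortion. Feed it Gaussian inputs, add a little noise at each gate, and use the values of all nodes as covariates. The noise at a gate is a $3$-sparse linear function of the covariates and has tiny variance, so a successful penalty must be tiny on it. The penalty of an output is then essentially determined by the penalty on the input space.

Small distortion forces some output to be nearly as expensive as a typical input direction of the same variance. A dense interpolant then costs less than the true signal, unless the number of samples is nearly $r$.

\subsection{Placing a circuit in a high-treewidth graph}

A fast Hadamard transform supplies a suitable circuit of size $O(r\log r)$. To place it in $G$ we use the following relaxation of graph minors.

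\begin{definition}\label{def:cross}
A \emph{wheel} is a cycle $abcd$ together with a \emph{center} adjacent to all four vertices. \emph{Uncrossing} it means deleting the center and adding the edges $ac$ and $bd$. A graph is a \emph{crossing minor} of $G$ if it can be obtained by taking a minor of $G$, uncrossing some vertex-disjoint wheel subgraphs, and taking a minor of the result.
\end{definition}

Uncrossing corresponds to marginalizing out the center. The \emph{size} of a graph is its number of vertices plus edges. Our main technical result is the following.

\begin{theorem}\label{thm:cross}
Every graph of size at most $ct/\log^C(t+2)$ is a crossing minor of every graph of treewidth $t$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We partition the graph into well-linked clusters of polylogarithmic boundary, so that small sets of clusters expand. A cluster with large boundary contains a grid, where a few paths can cross.
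\item Small-set expansion lets us group the boundary edges into districts, within which random short paths have low congestion.
\item The local lemma gives many sparse copies of the district graph, disjoint except at chosen terminals.
\item Each copy supplies one round of a cut-matching game. The result is an expander, which contains all sufficiently small graphs as minors.
\end{enumerate}
The grid theorem is used only for grids of polylogarithmic side, so its exponent affects only $C$.

\subsection{Organization}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and the results we cite. Section~\ref{sec:upper} proves the upper bound. Sections~\ref{sec:failure} and~\ref{sec:circuits} derive lower bounds from circuits. Section~\ref{sec:grid} transfers them along crossing minors and treats graphs with an excluded minor. Section~\ref{sec:boot} proves Theorem~\ref{thm:cross} and completes the remaining proofs.

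\section{Further Related Work}\label{sec:related}

\paragraph{Lower bounds for preconditioning.}
The lower bound of \cite{KKMR21} combines a $\sqrt g$ bound on the $g\times g$ grid with the grid theorem of Chuzhoy and Tan \cite{CT21}. Substituting Hajiaghayi's recent sixth-power grid theorem \cite{Haj26} would raise its exponent to about $1/12$. We know of no stronger earlier bound that holds for every graph.

Linear lower bounds were known for particular random sparse graphs, at sparsity $O(\log^2n)$ \cite{KKMR21}. They were later extended to a single hard distribution of polylogarithmically sparse signals \cite{KKMR22}. In those results the graph is chosen by the construction, whereas here it is given. Other forms of preconditioning, for designs with few outlying eigenvalues or for random supports, are studied in \cite{KKMR23,CMS25}.

We build on three ideas from \cite{KKMR21}: the weak compatibility argument, which Lemma~\ref{lem:interp} sharpens; the use of arithmetic gadgets to cross wires; and the use of a large Laplacian to simulate contraction.

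\paragraph{Routing and minors.}
Graphs of large treewidth are known to admit large expander embeddings with congestion two \cite{CL12,CC15}. These do not directly help us, since one scalar covariate cannot carry two wires.

Our clustering potential is a simplified version of that of Chuzhoy and Li \cite{CL12}. Splitting a highly connected graph at random and spending one part on each round of the cut-matching game \cite{KRV09} is due to Rao and Zhou \cite{RZ10}. Andrews \cite{And10} combined this with the contraction of well-linked clusters. The entropy analysis of the game comes from \cite{KKOV07}. Selecting disjoint short paths by the local lemma is standard; see \cite{CN19}. The proof of Lemma~\ref{lem:router} uses edge-cut versions of known results on locating and rooting grid minors \cite{KTW20,MSW17}, which we prove directly.

\section{Preliminaries}\label{sec:prelim}

We write $\|w\|_\Sigma^2=w^T\Sigma w$, and $\partial A$ for the set of edges with exactly one end in $A$. A \emph{model} of a minor is a family of disjoint connected branch sets with the required adjacencies. A row or column of a grid model means the union of the corresponding branch sets. Edge multiplicities are ignored when taking minors.

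\subsection{Treewidth}

For any nonnegative vertex weights, one can delete at most $\tw(G)+1$ vertices so that each remaining component has at most half of the total weight. We also need the following results.

\begin{theorem}\label{thm:tw}
Let $G$ have treewidth $t\ge2$.
\begin{enumerate}[label=(\roman*)]
\item \cite{CC15} $G$ has a minor with maximum degree at most $3$, with $O(t^4)$ vertices, and with treewidth $\Omega(t/\polylog t)$.
\item \cite{Ree97} There is a vertex set $T$ with $|T|\ge t/4$ such that $|\partial A|\ge\min(|A\cap T|,|T\setminus A|)$ for all $A\subseteq V(G)$.
\item \cite{CT21} If $g$ is sufficiently large and $t\ge g^{10}$, then $G$ has a $g\times g$ grid minor.
\item \cite{DH08} If $G$ excludes $H$ as a minor, then $G$ has a square grid minor of side $\Omega_H(t)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{CN19}, Theorem 1.1]\label{thm:expander}
Let $0<\beta<1$. Suppose that an $N$-vertex graph has maximum degree at most $d$, and that $|\partial A|\ge\beta|A|$ whenever $|A|\le N/2$. Then it contains every graph of size at most $(\beta/d)^CN/(C\log N)$ as a minor.
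\end{theorem}

\subsection{Probabilistic and geometric tools}

\begin{theorem}[Cut counting \cite{KS96}]\label{thm:cuts}
If every cut of a weighted $N$-vertex graph has weight at least $w_0>0$, then for each integer $a\ge1$ at most $N^{2a}$ cuts have weight at most $aw_0$.
\end{theorem}

\begin{theorem}[Cheeger inequalities \cite{LS88}]\label{thm:cheeger}
Let $P$ be a symmetric stochastic matrix, and write $P(A,A')=\sum_{x\in A,y\in A'}P(x,y)$. If $P(A,A^c)\ge\phi|A|$ for all $A\subseteq Z$, then $\|P_{ZZ}\|\le1-\phi^2/2$. If this inequality holds for all $A$ containing at most half of the states, then the second largest eigenvalue of $P$ is at most $1-\phi^2/2$.
\end{theorem}

\begin{theorem}[Local lemma; see \cite{HSS11}]\label{thm:lll}
Let $\mathcal E$ be a finite family of events determined by independent variables. For any event $F$ determined by some of these variables, let $\dep(F)$ be the sum of $\Pr[E]$ over the $E\in\mathcal E$ that share a variable with $F$. If $\dep(E)\le1/4$ for all $E\in\mathcal E$, then with positive probability no event of $\mathcal E$ occurs, and
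\[
\Pr[F\mid\text{no event of }\mathcal E\text{ occurs}]\le e^{4\dep(F)}\Pr[F].
\]
\end{theorem}

This is the usual asymmetric statement with weights $x_E=2\Pr[E]$.

\begin{theorem}[\cite{GMPT08}, Theorem 3]\label{thm:walsh}
Let $a\ge2$, and let $W$ be the $2^a\times2^a$ Walsh--Hadamard matrix with entries $\pm1$. There is a set $I$ of at least $2^{a-1}$ columns such that $2^{-a}\|Wy\|_1\ge\|y\|_2/(Ca)$ for every $y$ supported on $I$.
\end{theorem}

\begin{theorem}[See \cite{FR13}, Chapter 9]\label{thm:gauss}
Let $Z$ be an $m\times d$ matrix of independent standard Gaussians.
\begin{enumerate}[label=(\roman*)]
\item If $m\le d$, its least singular value is at least $\sqrt d-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$, for each $x>0$.
\item If $m\ge Cb\log(2d)$, then with probability at least $1-2e^{-cm}$, ordinary basis pursuit with design $Z$ recovers all $b$-sparse vectors.
\end{enumerate}
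\end{theorem}

\section{Preconditioning by Nested Separators}\label{sec:upper}

We use the sparse Cholesky preconditioner of \cite{KKMR21}, choosing each separator according to the treewidth of the piece that it splits.

\begin{proof}[Proof of Theorem~\ref{thm:profile}(a)]
Build a tree of \emph{pieces} with root $V(G)$. In each piece $W$ choose a nonempty set $A_W$ of at most $\tw(G[W])+1$ vertices such that the components of $G[W\setminus A_W]$ have size at most $|W|/2$. These components are the children of $W$. There are at most $1+\log_2n$ levels, and pieces on the same level are disjoint.

Order the vertices so that $A_W$ precedes the rest of $W$, and let $\Theta^{-1}=SS^T$ be the lower triangular Cholesky factorization. A sample is $x=Sz$, where $z_v$ is the normalized residual of $x_v$ given the earlier coordinates.

Let $v\in A_W$. All neighbors of $W$ outside $W$ lie in separators of its ancestors. By the Markov property, the conditional mean of $x_v$ given the earlier coordinates involves only $A_W$ and those separators. By induction, row $v$ of $S$ is supported on the separators of the pieces containing $v$.

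The support of a $k$-sparse $w$ meets at most $k$ pieces on each level, and their separators have total size at most $\tau_k(G)$. Hence $S^Tw$ is $\tau_k(G)(1+\log_2n)$-sparse. The matrix $X(S^T)^{-1}$ is standard Gaussian, so Theorem~\ref{thm:gauss}(ii) applies.
\end{proof}

\section{Failure of Poorly Preconditioned Lasso}\label{sec:failure}

The weak compatibility argument of \cite{KKMR21} shows that recovery fails if a large subspace is cheaper than the signal, relative to standard deviation. We need a version in which the subspace may be somewhat more expensive.

\begin{lemma}\label{lem:interp}
Suppose that $\theta=\|S^Tw^*\|_1/\|w^*\|_\Sigma>0$. Let $D\ge1$, and let $U$ be a $d$-dimensional subspace on which $\|S^Tu\|_1\le D\theta\|u\|_\Sigma$. If $m\le m_0\le d/(100D^2)$, then $w^*$ is recovered with probability at most $2e^{-m_0}$.
\end{lemma}

\begin{proof}
In a $\Sigma$-orthonormal basis of $U$, the restriction of $X$ to $U$ is standard Gaussian. By Theorem~\ref{thm:gauss}(i) and Gaussian concentration, with probability at least $1-2e^{-m_0}$,
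\[
\sigma_{\min}(X|_U)\ge\sqrt d-\tfrac52\sqrt{m_0}\ge\tfrac34\sqrt d,
\qquad
\|Xw^*\|_2\le\tfrac52\sqrt{m_0}\,\|w^*\|_\Sigma .
\]
On this event some $v\in U$ satisfies $Xv=Xw^*$ and $\|v\|_\Sigma\le\|w^*\|_\Sigma/(3D)$. Then $\|S^Tv\|_1\le\|S^Tw^*\|_1/3$.
\end{proof}

\section{Lower Bounds from Low-Distortion Circuits}\label{sec:circuits}

\begin{definition}
A \emph{circuit} is a directed acyclic graph with edge weights $a_{uv}\in\{\pm1\}$ and at most one directed path between any two nodes. It has a nonempty set $I$ of \emph{inputs}, which have no parents. Every other node is a \emph{gate} and has at most two parents. It also has a nonempty set $O$ of \emph{outputs}, each reachable from every input. The \emph{graph of the circuit} is the undirected graph in which each gate forms a clique with its parents.
\end{definition}

The \emph{residual} of a gate $g$ is the $3$-sparse vector $\rho_g=e_g-\sum_{v\to g}a_{vg}e_v$. Since paths are unique, repeated substitution gives
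\begin{equation}\label{eq:unroll}
e_v=u_v+\sum_gc_{vg}\rho_g,\qquad u_v\in\{0,\pm1\}^I,\quad c_{vg}\in\{0,\pm1\}.
\end{equation}
For an output $o$ we have $u_o\in\{\pm1\}^I$. We say that the circuit has \emph{distortion at most $\Delta$}, where $\Delta\ge1$, if
\[
\frac1{|O|}\sum_{o\in O}|\langle u_o,y\rangle|\ge\frac{\|y\|_2}{\Delta}\qquad\text{for all }y\in\RR^I.
\]
A single node serving as both input and output is a circuit of distortion $1$.

\begin{theorem}\label{thm:framework}
Let $k\ge3$. Consider at most $k$ disjoint circuits of distortion at most $\Delta$, with $N$ nodes in total and combined input set $I$ of size $r$. Put
\[
\Gamma=\sum_{v\in I}e_ve_v^T+N^2\sum_g\rho_g\rho_g^T .
\]
Then $\Gamma$ is supported on the union of their graphs, and its eigenvalues lie in $[N^{-2},3N^3]$.

Suppose that $\Sigma$ has a principal submatrix $\Sigma'$ with $\Gamma^{-1}\preceq\Sigma'\preceq2\Gamma^{-1}$, and let $m_0=r/(120\Delta)^2$. For every $S$ there is a $k$-sparse $w^*$ that is recovered with probability at most $2e^{-m_0}$ whenever $m\le m_0$.
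\end{theorem}

\begin{proof}
Write $\Gamma=M^TM$, where the rows of $M$ are the vectors $e_v$ for $v\in I$ and $N\rho_g$ for the gates. By \eqref{eq:unroll}, $M$ is invertible and the entries of $M^{-1}$ are at most $1$ in absolute value. Bounding the Frobenius norms of $M$ and $M^{-1}$ gives the eigenvalue bounds.

Identify the nodes with the coordinates of $\Sigma'$, and extend vectors by zero. The rows of $M$ are orthonormal for the norm $|w|:=\|w\|_{\Gamma^{-1}}$, and $|w|\le\|w\|_\Sigma\le\sqrt2\,|w|$. Let $y_j$ be the restriction of column $j$ of $S$ to $I$, and put $\Lambda=\sum_j\|y_j\|_2$. If $\Lambda=0$, then since $m<r$ some nonzero vector of $\RR^I$ is annihilated by both $X$ and $S^T$, and no minimizer is unique. So assume $\Lambda>0$.

\emph{A cheap subspace.} The matrix $Q=\sum_{y_j\ne0}y_jy_j^T/\|y_j\|_2$ has trace $\Lambda$. Its eigenvectors with eigenvalue at most $2\Lambda/r$ span a subspace $U\subseteq\RR^I$ of dimension at least $r/2$. By Cauchy--Schwarz, for $u\in U$,
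\begin{equation}\label{eq:cheap}
\|S^Tu\|_1\le\sqrt{\Lambda\,u^TQu}\le\Lambda\sqrt{2/r}\,\|u\|_\Sigma .
\end{equation}

\emph{An expensive sparse signal.} Independently for each circuit $i$, choose a uniform output $o_i$ and a uniform sign $\sigma_i$. Put $u=\sum_i\sigma_iu_{o_i}$. Khintchine's inequality and then Jensen's inequality give, for each $y\in\RR^I$,
\[
\EE|\langle u,y\rangle|\ge\frac1{\sqrt2}\Bigl(\sum_i\bigl(\EE|\langle u_{o_i},y\rangle|\bigr)^2\Bigr)^{1/2}\ge\frac{\|y\|_2}{\sqrt2\,\Delta}.
\]
Fix an outcome with $\|S^Tu\|_1\ge\Lambda/(\sqrt2\Delta)$, and let $w=\sum_i\sigma_ie_{o_i}$. We have $|u|=\sqrt r$ and $|\rho_g|=1/N$, so \eqref{eq:unroll} yields
\[
\|S^Tw\|_1+\sum_g\|S^T\rho_g\|_1\ge\frac{\Lambda}{\sqrt2\,\Delta},
\qquad
|w|+\sum_g|\rho_g|\le\sqrt r+2\le3\sqrt r .
\]
Therefore one of the $k$-sparse vectors $w$ and $\rho_g$, call it $w^*$, satisfies
\[
\|S^Tw^*\|_1\ge\frac{\Lambda}{6\Delta\sqrt r}\,\|w^*\|_\Sigma .
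\]
By \eqref{eq:cheap}, Lemma~\ref{lem:interp} applies with $D=6\sqrt2\,\Delta$ and $d\ge r/2$.
\end{proof}

\section{The Grid Graph Construction}\label{sec:grid}

\subsection{Crossing minors are marginals}

\begin{lemma}\label{lem:simulate}
Let $\Gamma$ be positive definite, with condition number $\kappa$, and supported on a crossing minor of $G$. Then the conclusion of Theorem~\ref{thm:universal} holds for $\Gamma$ and every $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
We reverse the three operations of Definition~\ref{def:cross} one at a time. In each step we may rescale so that the current matrix satisfies $\kappa^{-1}I\preceq\Gamma\preceq I$, and undo the scaling afterwards.

\emph{Reversing uncrossings.} For each wheel with cycle $abcd$ and center $z$, add the term
\[
(x_z-x_a-x_b+\Gamma_{ac}x_c+\Gamma_{bd}x_d)^2
\]
to the quadratic form of $\Gamma$. The coefficients of $x_ax_c$ and $x_bx_d$ cancel, so the new form is supported on the graph before uncrossing. Integrating out the centers returns exactly the old Gaussian. The wheels are disjoint, so the change of variables replacing each $x_z$ by the displayed linear form has norm at most $3$, as does its inverse. The condition number thus grows by a constant factor.

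\emph{Reversing a minor.} Choose a representative and a spanning tree in each branch set. Vertices outside the model get independent standard Gaussians and can be ignored. Define a symmetric $\Gamma'$ by placing $\Gamma_{uu}$ at the representative of $u$, and each nonzero $\Gamma_{uv}$ on one edge between the two branch sets. Let $\mathcal L$ be the Laplacian of the spanning forest, let $\delta=\epsilon/4$, and set
\[
\Theta=\Gamma'+(3n^4\kappa/\delta)\,\mathcal L .
\]
Write $x=Ey+z$, where $y$ lists the values at the representatives and $E$ extends them constantly over the branch sets. Then $E^T\Gamma'E=\Gamma$, and $\|\Gamma'\|,\|E\|\le\sqrt n$. As $z$ vanishes at the representatives, $x^T\mathcal Lx=z^T\mathcal Lz\ge\|z\|_2^2/n^2$. Also,
\[
2|z^T\Gamma'Ey|\le\delta\,y^T\Gamma y+(n^2\kappa/\delta)\|z\|_2^2 .
\]
It follows that $x^T\Theta x\ge(1-\delta)y^T\Gamma y+\|z\|_2^2$, while $x^T\Theta x=y^T\Gamma y$ when $z=0$. So $\Theta$ is positive definite with condition number $(n\kappa/\epsilon)^{O(1)}$. The marginal precision matrix of the representatives is obtained by minimizing over $z$, and lies between $(1-\delta)\Gamma$ and $\Gamma$.

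There are two minor steps, and $(1-\delta)^{-2}\le1+\epsilon$.
\end{proof}

\subsection{Dense circuits in a grid}

\begin{lemma}\label{lem:tiles}
Divide the $3p\times3r$ grid into $3\times3$ tiles. After contracting edges and uncrossing disjoint wheels, the $p$ horizontal and $r$ vertical lines through the centers of the tiles become pairwise disjoint paths. In each tile, the horizontal and vertical paths have two vertices each, and these four vertices form a clique.
\end{lemma}

\begin{proof}
Contract each corner of a tile into the next vertex clockwise on the boundary of that tile. The tile becomes a wheel, which we uncross.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(c)]
Let $p=100r$, and let $A\in\{\pm1\}^{p\times r}$ be uniformly random, with rows $A_i$. Symmetrization and the contraction principle give
\[
\EE\sup_{\|y\|_2=1}\Bigl(\EE|\langle A_1,y\rangle|-\frac1p\|Ay\|_1\Bigr)\le2\sqrt{r/p}=\frac15 .
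\]
Since $\EE|\langle A_1,y\rangle|\ge1/\sqrt2$ for unit $y$, some $A$ satisfies $\|Ay\|_1/p\ge\|y\|_2/2$ for all $y$. Compute $Ax$ by the partial sums $z_{i1}=A_{i1}x_1$ and $z_{ij}=z_{i,j-1}+A_{ij}x_j$, with outputs $z_{ir}$. This is a circuit with $r$ inputs and distortion at most $2$.

Its graph is a crossing minor of the $3p\times3r$ grid. Indeed, in Lemma~\ref{lem:tiles}, contract the $j$th vertical path to $x_j$. Let $z_{ij}$ be the right vertex of tile $(i,j)$, contracted with the left vertex of tile $(i,j+1)$ if $j<r$.

Now take sets $V_i$ attaining $\tau_k(G)$. By Theorem~\ref{thm:tw}(iv), each $G[V_i]$ has as a crossing minor the graph of a circuit with distortion at most $2$ and $\Omega_H(\tw(G[V_i])+1)$ inputs. When the grid is too small, we use the one-node circuit. The disjoint union of these graphs is a crossing minor of $G$. Apply Theorem~\ref{thm:framework} and Lemma~\ref{lem:simulate} with $\epsilon=1$.
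\end{proof}

\section{Bootstrapping to High-Treewidth Graphs}\label{sec:boot}

We now prove Theorem~\ref{thm:cross}. We may assume that $t$ exceeds any fixed constant. By Theorem~\ref{thm:tw}(i), after losing a polylogarithmic factor in $t$, we may also assume that $G$ is connected, has maximum degree $3$, and has $n\le t^5$ vertices. Fix a set $T$ as in Theorem~\ref{thm:tw}(ii), and put
\[
\ell=\lceil\log_2(3n)\rceil,\quad K=\ell^2,\quad q=\ell^3,\quad\lambda=\ell^5,\quad B=\ell^{21},\quad L=B^{50},\quad\alpha=\frac1{10\ln L}.
\]
All inequalities below are for sufficiently large $t$.

\subsection{Clusters and small-set expansion}

Call a nonempty vertex set $A$ \emph{light} if $|\partial A|\le L$ and $|A\cap T|\le|T|/2$. Singletons are light. Let $f(x)=x(1+\ln x/\ln L)$. Among all partitions of $V(G)$ into light sets, fix one minimizing $\sum_Cf(|\partial C|)$, and call its parts \emph{clusters}.

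Each edge between clusters has two \emph{ports}, one at each end. A port belongs to the vertex and the cluster at that end. Let $\Omega$ be the set of ports, so $|\Omega|\le2^\ell$. Define a symmetric stochastic matrix $P$ on $\Omega$ as follows: with probability $1/2$ move to the other port of the same edge, and otherwise move to a uniform port of the same cluster. Write $e(A)=P(A,\Omega\setminus A)$.

Each cluster has $|C\cap T|\le|\partial C|$. We can therefore assign the vertices of $T$ to distinct ports of their own clusters. Let $T_0\subseteq\Omega$ be the resulting set. In particular, $|\Omega|\ge t/4\ge2L$.

\begin{lemma}\label{lem:clusters}
Every cluster is connected. If a cluster is split into two parts with $a\le b$ ports, then at least $\alpha a$ edges join the parts. Moreover, every $A\subseteq\Omega$ satisfies
\begin{align}
e(A)&\ge\tfrac1{12}\min(|A|,|\Omega\setminus A|,L),\label{eq:sse}\\
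e(A)&\ge\tfrac18\min(|A\cap T_0|,|T_0\setminus A|).\label{eq:linked}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $x<\alpha a$ edges join the parts. Then both parts are light. Since $f'\le3$ on $[1,L]$,
\[
f(a+x)+f(b+x)\le f(a)+f(b)+6x<f(a)+f(b)+\frac{a\ln2}{\ln L}\le f(a+b),
\]
contradicting minimality. Every component of a cluster has a port because $G$ is connected, so this also shows that clusters are connected.

If a union $U$ of clusters is light, then merging them cannot reduce the potential. Since $x\le f(x)\le2x$ on $[1,L]$, the clusters in $U$ have at most $2|\partial U|$ ports in total.

Given $A\subseteq\Omega$, let $U$ be the union of the clusters having a majority of their ports in $A$, and let $A'$ be the set of their ports. Suppose that cluster $C$ has $d_C$ ports, of which $a_C$ lie in $A$, and that $\mu$ edges have exactly one port in $A$. Then
\[
2e(A)=\mu+\sum_C\frac{a_C(d_C-a_C)}{d_C}\ge\mu+\tfrac12|A\triangle A'| .
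\]
Hence $|A\triangle A'|\le4e(A)$ and $|\partial U|\le\mu+|A\triangle A'|\le4e(A)$. The defining property of $T$, applied to $U$, now gives \eqref{eq:linked}.

For \eqref{eq:sse} we may assume $e(A)\le L/4$. Then $U$ or its complement is light or empty, so $\min(|A'|,|\Omega\setminus A'|)\le8e(A)$. Adding $|A\triangle A'|$ proves \eqref{eq:sse}.
\end{proof}

\subsection{Crossing inside a cluster}

We divide the clusters into connected \emph{cells}. A cluster with at most $\sqrt L$ ports is a single cell. In any other cluster, root a spanning tree and repeatedly cut off a lowest rooted subtree with at least $\sqrt L/10$ ports. Merge the remainder into an adjacent cell. Since degrees are at most $3$, each of these cells has between $\sqrt L/10$ and $\sqrt L$ ports.

For $Z\subseteq\Omega$, let $G_Z$ be the graph whose vertices are the cells with a port in $Z$. Two cells are adjacent if they have ports $x,y\in Z$ with $P(x,y)>0$. In particular, the cells of $G_Z$ in one cluster form a clique.

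\begin{lemma}\label{lem:router}
If $Z$ contains at most $B$ ports of each cluster, then $G_Z$ is a crossing minor of $G$.
\end{lemma}

\begin{proof}
We work separately in each cluster $C$. For each of its cells with a port in $Z$, we must produce a vertex that inherits all such ports of the cell, and these vertices must form a clique. A cluster consisting of one cell is simply contracted. So assume that $C$ has $d>\sqrt L$ ports, at least one of which is in $Z$.

For $A\subseteq C$, let $\delta(A)$ be the set of edges between $A$ and $C\setminus A$. Call $A$ \emph{small} if $|\delta(A)|\le3B$ and $A$ has at most $d/2$ ports. By Lemma~\ref{lem:clusters}, a small set has at most $3B/\alpha$ ports, so it contains no cell.

Put $g=50B^2$. We repeatedly use the following observation.
\begin{itemize}
\item[$(*)$] In a graph with a $g\times g$ grid model, a set that has at most $b<g$ boundary edges and misses some row or column meets at most $b$ rows and at most $b$ columns.
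\end{itemize}
Indeed, suppose that it misses a row. Every column it meets then contains a boundary edge, so it meets at most $b$ columns. It therefore misses a column, and the same argument applies to rows.

\emph{Step 1: there is a $g\times g$ grid model in $G[C]$ with no row inside a small set.}
Say that a family of sets \emph{captures} a grid model if some member contains a row. Start with the family of all small sets, which covers $C$. If two distinct members $A,A'$ intersect, the inequality
\[
|\delta(A\setminus A')|+|\delta(A'\setminus A)|\le|\delta(A)|+|\delta(A')|
\]
shows that one of the differences, say $A\setminus A'$, is small. Replace $A$ by $A\setminus A'$.

This preserves the union of the family. It also preserves every captured model. If $A$ contains a row, then it contains at least $g-3B$ rows, by $(*)$ applied to its complement. At most $3B$ of these are split by $A'$, so one lies in $A'$ or in $A\setminus A'$.

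The process ends with a partition of $C$. Split its parts into their components, which are also small, and contract each component. Let $w$ be the treewidth of the resulting graph. Weighting vertices by ports, there are at most $w+1$ vertices whose removal leaves components with at most $d/2$ ports each. Deleting the at most $3B(w+1)$ edges leaving the corresponding parts breaks $G[C]$ into components with at most $d/2$ ports each. Some union of these has between $d/4$ and $3d/4$ ports. By Lemma~\ref{lem:clusters},
\[
w+1\ge\frac{\alpha d}{12B}\ge\frac{\alpha B^{24}}{12}>g^{10}.
\]
Theorem~\ref{thm:tw}(iii) gives a grid model whose branch sets are unions of parts. No part contains a row of this model, so the family of all small sets did not capture it. Fix this model.

\emph{Step 2: linking to a strip of the grid.}
Let $Z'$ be the set of vertices of $C$ with a port in $Z$. Call a subset of $C$ \emph{admissible} if it contains $Z'$ and misses a row. Choose an admissible $A$ minimizing $b=|\delta(A)|$. As $Z'$ is admissible, $b\le3B$. The set $C\setminus A$ contains a row, so it is not small. Hence $A$ is small.

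Let $F_0$ consist of a spanning tree of each branch set and one edge for each edge of the grid. Choose an edge-minimal spanning subgraph $F$ of $G[C]$ that contains $F_0$ and in which every admissible set has at least $b$ boundary edges. Call an admissible set \emph{tight} if it has exactly $b$ boundary edges in $F$. The set $A$ is tight.

The intersection of two tight sets is admissible, and by $(*)$ so is their union. By submodularity the union is tight. Thus the union $A^*$ of all tight sets is tight. By minimality of $F$, every edge of $F$ outside $F_0$ has an end in $A^*$.

The set $A^*$ and its neighbors in $F$ together meet at most $2b$ columns. Since $(g-2b)/(2b+1)\ge5B$, there are $5B$ consecutive columns avoiding them. Let $Y$ be the union of these columns. Every edge of $F$ leaving $Y$ belongs to $F_0$. These edges therefore end in distinct branch sets of the first and last columns of $Y$.

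A set containing $A$ and disjoint from $Y$ has at least $b$ boundary edges in $F$: otherwise $(*)$ would make it admissible, contradicting the choice of $F$. By Menger's theorem, $F$ has $b$ edge-disjoint paths from $A$ to $Y$ with interiors outside $A\cup Y$. Their first edges are exactly the edges of $\delta(A)$. Their interiors are vertex-disjoint because degrees are at most $3$, and they end in distinct branch sets.

For each cell $D$, consider the components of $G[A\cap D]$ that meet $Z'$. There are $s\le B$ such components in total. Since $D$ is connected and not contained in $A$, each has an incident edge of $\delta(A)$. Contract the component along the path starting with that edge, and contract each branch set of $Y$. We obtain a $g\times5B$ grid with $s$ distinct \emph{roots} in its first and last columns.

\emph{Step 3: making the roots adjacent.}
Number the roots $1,\dots,s$, and call row $3i-1$ the target row of root $i$. Within the first $B$ columns, the left roots can be joined by disjoint paths to their set of target rows in column $B$. This follows from Menger's theorem: a set with fewer vertices than there are left roots misses a root row, a target row, and a column. Do the same in the last $B$ columns, and renumber the roots so that root $i$ reaches row $3i-1$.

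Apply Lemma~\ref{lem:tiles} to the top $3B$ rows of the middle $3B$ columns. Contract root $i$ with its linking path, the $i$th horizontal path, and the $i$th vertical path. The roots now form a clique. Finally, contract together the roots that came from the same cell.
\end{proof}

\subsection{Districts and short random paths}

A set of ports is \emph{connected} if it induces a connected subgraph of the support graph of $P$.

\begin{lemma}\label{lem:districts}
There is a partition of $\Omega$ into \emph{districts} with sizes in $[L,2L)$ such that the following holds. Each ordered pair $(x,y)$ in a common district has a random connected set $\pi_{xy}$ containing $x$ and $y$, with $|\pi_{xy}|\le\lambda$, and
\begin{equation}\label{eq:congestion}
\sum_{(x,y)}\Pr[z\in\pi_{xy}]\le\lambda L\qquad\text{for every }z\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=1/(100\ell)$. Call $W\subseteq\Omega$ \emph{expanding} if $P(A,W\setminus A)\ge\phi|A|$ for all $A\subseteq W$ with $|A|\le|W|/2$. Choose a maximal family of disjoint expanding sets of size at least $L$, and let $Z$ be the set of ports it does not cover.

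Let $U\subseteq Z$. Split $U$ recursively along violating cuts until all pieces are expanding. Charging each cut to its smaller side shows that the total weight cut is at most $\phi\ell|U|$. By maximality, every piece has fewer than $L$ ports. Summing \eqref{eq:sse} over the pieces gives $|U|/12\le e(U)+2\phi\ell|U|$, so $e(U)\ge|U|/20$.

By Theorem~\ref{thm:cheeger}, $\|P_{ZZ}\|\le1-1/800$. Thus, for some $j=O(\ell)$, a walk from any port reaches $\Omega\setminus Z$ within $j$ steps with probability at least $1/2$. Independently for each port $x$, draw a walk $\sigma_x$ conditioned on this event and stopped at its first port $x'$ outside $Z$. Since $P$ is doubly stochastic, each port lies on at most $2(j+1)$ of these walks in expectation. By a Chernoff bound and a union bound, we can fix the walks so that every port lies on $O(\ell)$ of them.

For each $W$ in the family, the set $\{x:x'\in W\}$ contains $W$. Divide it arbitrarily into districts with sizes in $[L,2L)$.

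On $W$, consider the chain that stays put with probability $1/2$ and otherwise takes a step of $P$, rejecting the step if it leaves $W$. This chain is symmetric and positive semidefinite, with spectral gap at least $\phi^2/8$. For some $j'=O(\ell^3)$, all of its $j'$-step transition probabilities are at least $1/(2|W|)$.

Given $x,y$ in a district associated with $W$, choose a uniform $v\in W$. Draw $j'$-step walks from $x'$ and from $y'$, each conditioned to end at $v$. Let $\pi_{xy}$ be the union of these two walks with $\sigma_x$ and $\sigma_y$. It has $O(\ell^3)$ ports.

Averaged over $v$, the law of each conditioned walk is at most twice the law of the unconditioned walk. Each port is $x'$ for $O(\ell)$ ports $x$, and each $x$ occurs at most $4L$ times as a coordinate of a pair. By double stochasticity, the sum in \eqref{eq:congestion} is $O(L\ell^4)\le\lambda L$.
\end{proof}

Let $R$ be the weighted graph on the districts, with edge weights $P(D,D')$. Its weighted degrees are at most $2L$. By \eqref{eq:sse}, each of its cuts has weight at least $L/12$.

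\begin{lemma}\label{lem:terminals}
There is a set $\cT$ of $h\ge t/(10L^2)$ districts such that every cut of $R$ with at least $h/4$ members of $\cT$ on each side has weight at least $Lh/(100\ell)$.
\end{lemma}

\begin{proof}
Let $T_1$ be the set of districts meeting $T_0$, so $|T_1|\ge t/(8L)$. Choose a uniformly random $\cT\subseteq T_1$ of size $h=\lfloor|T_1|/L\rfloor$.

By \eqref{eq:linked}, a cut of weight less than $Lh/(100\ell)$ has a side with at most $|T_1|/\ell$ members of $T_1$. That side receives at least $h/4$ members of $\cT$ with probability at most $2^h\ell^{-h/4}$. By Theorem~\ref{thm:cuts}, the number of such cuts is at most $2^{2\ell\lceil12h/(100\ell)\rceil}\le2^h$. Since $4^h\ell^{-h/4}<1$, a suitable $\cT$ exists.
\end{proof}

\subsection{Disjoint copies of the district graph}

\begin{lemma}\label{lem:layers}
Put $p=K/L$. There are multigraphs $R_1,\dots,R_q$ on the set of districts with the following properties.
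\begin{enumerate}[label=(\roman*)]
\item Every cut of weight $w$ in $R$ has between $pw/2$ and $2pw$ edges in each $R_i$. In particular, all degrees in $R_i$ lie between $K/24$ and $4K$.
\item Take the disjoint union of the $R_i$ and, for each $D\in\cT$, identify the $q$ copies of $D$. The resulting graph $R^*$ is a crossing minor of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the vertices of $R^*$ \emph{hubs}. Independently for each hub $u$, choose an \emph{anchor} $c_u$ uniformly in its district.

A \emph{link} is a pair $(i,\{x,y\})$, where $i\in[q]$ and $x,y$ are ports in different districts with $P(x,y)>0$. Make it \emph{active} with probability $pP(x,y)$, independently. The active links with index $i$ are the edges of $R_i$. Each link has two \emph{arms}. Its arm at $x$ is a fresh sample of $\pi_{c_ux}$, where $u$ is the hub representing the district of $x$ in $R_i$. Its arm at $y$ is defined in the same way. An arm is active if its link is.

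Formally, there is one independent variable for each anchor and one for each link. The variable of a link consists of its activation bit and samples of its arms for every possible anchor. Each arm thus depends on two variables. By \eqref{eq:congestion}, for every port $z$,
\begin{equation}\label{eq:load}
\EE[\text{number of active arms containing }z]\le qp\lambda .
\end{equation}

\emph{Avoiding collisions.} For any two arms with different hubs and different links, let the \emph{collision} be the event that both are active and have ports in a common cell. Such arms are independent. The cells met by one arm have at most $\lambda\sqrt L$ ports. So by \eqref{eq:load}, the collisions involving a fixed arm have total probability at most $\eta$ times its activation probability, where
\[
\eta=\lambda\sqrt L\cdot qp\lambda=\ell^{15}/\sqrt L .
\]
The activation probabilities of the arms at one hub sum to at most $2qK$. Hence the collisions involving any one variable have total probability at most $2qK\eta\le1/100$. Each collision involves four variables, so Theorem~\ref{thm:lll} applies. From now on we condition on there being no collision.

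\emph{Preserving cuts.} Fix $i$ and a cut of weight $w$, and put $\mu=pw\ge K/12$. Before conditioning, (i) fails for this cut with probability at most $2e^{-\mu/8}$. This event depends only on the links crossing the cut, so it has $\dep\le2\eta\mu$. Its conditional probability is therefore at most $2e^{-\mu/10}$. By Theorem~\ref{thm:cuts}, the conditional probability that (i) fails anywhere is at most
\[
2q\sum_{a\ge1}2^{2\ell(a+1)}e^{-aK/120}=o(1).
\]

\emph{Bounding the load on a cluster.} A cluster has at most $L$ ports. By \eqref{eq:load}, before conditioning it meets at most $qK\lambda=\ell^{10}$ active arms in expectation. Let $j=20\ell^{10}$. For a set of $j$ arms with pairwise distinct hubs and links, the event that all are active and meet the cluster has $\dep\le2j/100$. These arms are independent before conditioning, so the conditional probability that some such set exists is at most
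\[
e^{0.08j}\,\frac{\ell^{10j}}{j!}\le2^{-j}.
\]
There are at most $2^\ell$ clusters. We can therefore fix an outcome with no collision, satisfying (i), and with no such set at any cluster.

By (i), an active arm shares a hub or a link with at most $4qK$ other active arms. A greedy selection shows that at most $j(4qK+1)$ active arms meet any cluster. The union $Z$ of all active arms thus has at most $j(4qK+1)\lambda\le B$ ports in each cluster. By Lemma~\ref{lem:router}, $G_Z$ is a crossing minor of $G$.

\emph{Extracting the minor.} Regard each active arm as a connected set of cells in $G_Z$. The two arms of a link intersect or are adjacent. Apart from such pairs, arms at different hubs are disjoint. The cell of an anchor $c_u$ lies in at least two active arms at $u$, so it lies in no active arm at another hub.

If the two arms of a link intersect, take a path in one of them from its anchor to the first cell of the other. Replace the first arm by this path with its last cell removed. The two arms are now disjoint and adjacent, and each still contains its anchor. The unions of the arms at the respective hubs then form a model of $R^*$ in $G_Z$.
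\end{proof}

\subsection{Building an expander}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Put $\beta=1/(800\ell)$. Call a partition $\cT=A\sqcup A'$ \emph{balanced} if both parts have size at least $h/4$. By Lemmas~\ref{lem:terminals} and~\ref{lem:layers}, separating $A$ from $A'$ in any $R_i$ requires at least $Kh/(200\ell)$ edges. Degrees are at most $4K$, so it requires at least $\beta h$ vertices. By Menger's theorem, $R_i$ has at least $\beta h$ disjoint paths from $A$ to $A'$ with no interior vertex in $\cT$.

Build a multigraph $J$ on $\cT$, starting with no edges. In round $i\le q$, look for a balanced partition crossed by fewer than $\beta h/10$ edges of $J$, and stop if there is none. Otherwise add to $J$ the matching given by the above paths in $R_i$. The graph $J$ is a minor of $R^*$ and has maximum degree at most $q$.

We show that the process stops before the rounds run out. Give each $u\in\cT$ a probability distribution $\nu_u$ on $\cT$, initially the point mass at $u$. Whenever an edge $uv$ is added, replace both $\nu_u$ and $\nu_v$ by their average. Consider the partition $(A,A')$ chosen in some round, and the quantity
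\[
\Psi=\sum_{u\in A}\nu_u(A')+\sum_{u\in A'}\nu_u(A).
\]
It was initially zero. An earlier edge within a part left it unchanged, and an earlier edge across the partition increased it by at most $1$. So $\Psi<\beta h/10$ at the start of the round, and fewer than $0.4\beta h$ of its terms exceed $1/4$.

At least $\beta h/2$ new edges therefore join distributions at total variation distance at least $1/2$. By Pinsker's inequality, averaging such a pair increases the sum of their entropies by at least $1/4$ nats. The total entropy rises by at least $\beta h/8$ per round and never exceeds $h\ell$. Hence at most $8\ell/\beta<q$ matchings are added.

Next, repeatedly delete from $J$ a set $A$ that contains at most half of the remaining vertices and has fewer than $\beta|A|/10$ edges to the other remaining vertices. Suppose that the number of deleted vertices reaches $h/4$. When it first does so, it is at most $5h/8$, and we obtain a balanced partition crossed by fewer than $\beta h/10$ edges. This is impossible, so at least $3h/4$ vertices remain.

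After removing parallel edges, the remaining graph has edge expansion at least $\beta/(10q)$ and maximum degree at most $q$. By Theorem~\ref{thm:expander}, it contains as a minor every graph of size at most $h/\ell^{O(1)}=t/\polylog t$. Each such graph is a minor of $R^*$, and hence a crossing minor of $G$.
\end{proof}

\subsection{Completing the lower bound}

From here on $G$ is again arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The size of the support graph of $\Gamma$ is at most the number of nonzero entries of $\Gamma$. Apply Theorem~\ref{thm:cross} and Lemma~\ref{lem:simulate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(b) and Theorem~\ref{thm:main}]
The butterfly network computes the $2^a\times2^a$ Walsh--Hadamard transform with $a2^a$ gates of fan-in two and weights $\pm1$. It has at most one directed path between any two nodes, and one from each input to each output. Delete the inputs outside the set $I$ of Theorem~\ref{thm:walsh}. This leaves a circuit with at least $2^{a-1}$ inputs and distortion $O(a)$, whose graph has size $O(a2^a)$.

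Take sets $V_i$ attaining $\tau_k(G)$, and put $t_i=\tw(G[V_i])\le t$. For each $i$, choose the largest such circuit whose graph Theorem~\ref{thm:cross} guarantees as a crossing minor of $G[V_i]$. If there is none, use the one-node circuit. The chosen circuit has distortion $O(\log(t+2))$ and $\Omega\bigl((t_i+1)/\polylog(t+2)\bigr)$ inputs.

The disjoint union of the circuit graphs is a crossing minor of $G$, so it has $N\le n$ nodes. The matrix $\Gamma$ of Theorem~\ref{thm:framework} therefore has condition number at most $3n^5$. Lemma~\ref{lem:simulate} with $\epsilon=1$ gives $\Theta$ supported on $G$, with condition number $n^{O(1)}$, such that $\Sigma=\Theta^{-1}$ meets the hypothesis of Theorem~\ref{thm:framework}. That theorem gives the claimed bound, with
\[
m_0=\frac{r}{(120\Delta)^2}\ge\frac{c\,\tau_k(G)}{\log^C(t+2)} .
\]
Taking $k=3$ and using $\tau_3(G)\ge t$ proves Theorem~\ref{thm:main}.
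\end{proof}

\section{Discussion}

For every dependency graph and every sparsity $k\ge3$, the worst-case sample complexity of the preconditioned Lasso is $\tau_k(G)$ up to polylogarithmic factors. We do not know whether some logarithmic loss in Theorem~\ref{thm:main} is necessary. Graphs of large girth are natural candidates, because each binary gate in our construction uses a cycle. The case $k\le2$ is also open, since the residual of a binary gate has three nonzero entries.

Our lower bounds concern penalties of the form $\|S^Tw\|_1$ that are fixed before the samples are drawn. They do not assert computational hardness. Theorem~\ref{thm:universal} is independent of the estimator, however, so it may help to carry other lower bounds for sparse precision matrices over to all graphs of large treewidth.

\end{document}
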